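\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\D}{\mathcal{D}}

\title{Sparse $\ell_1$-norm rank-one symmetric matrix factorization can trap the noisy subgradient method for exponentially long}
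\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-norm rank-one symmetric matrix factorization problem is known to have no spurious second-order stationary points. We show that, unlike in smooth optimization, this does not let a noisy first-order method escape saddle points efficiently. Let the planted vector in $\R^n$ have $k\ge1$ nonzero entries, and run the subgradient method with step sizes at most $1/(3n)$ and Gaussian noise whose variance is any fixed multiple of the step size. If $k\le cn$ for a small absolute constant $c$ and the method starts at the origin, then with high probability it finds no better point in $e^{cn}$ iterations. If $k=o(n/\log n)$, the same holds from a Gaussian initialization of any scale, and the noiseless method with nonsummable steps converges to the origin with probability tending to one. For the continuous-time version of the method we find the exact exponent. At a sufficiently small inverse-polynomial noise level, if $k/n\to\rho<1/4$, the escape from the origin takes time $e^{(\Delta(\rho)+o(1))n}$, where $\Delta(\rho)=\rho\log(4\rho)+\frac{1-2\rho}{2}\log(2-4\rho)>0$. If $k\ge n/4$, it takes polynomial time.
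\end{abstract}

\section{Introduction}
Landscape analysis of low-rank matrix factorization is useful mainly because of what it implies for algorithms. If a sufficiently smooth function has negative curvature at a saddle point, then gradient descent with a constant step size and a small amount of Gaussian noise leaves that point quickly~\cite{ge2015}. The number of iterations depends only polylogarithmically on the dimension~\cite{jin2021}.

Guan and So~\cite{GS} studied the second-order landscape of the nonsmooth problem
\begin{equation}\label{eq:f}
\min\left\{f(\bu):=\frac12\|\bu\bu^\top-\bu^\star{\bu^\star}^\top\|_1:\bu\in\R^n\right\},
\end{equation}
where $\|\cdot\|_1$ is the entrywise norm and $\bu^\star\ne\bzero$ is a planted vector. They showed that $f$ has a negative second subderivative at each stationary point other than $\pm\bu^\star$; Josz and Lai~\cite{JL} gave a short complete proof. For instance, the origin is stationary, and $f(s\bu^\star)=(1-s^2)f(\bzero)$ for $|s|\le1$. A feature stressed in~\cite{GS} is that $\bu^\star$ may have zero entries. Guan and So also observed that the general theorems on saddle avoidance do not apply to $f$, and conjectured that the randomly initialized subgradient method nevertheless solves~\eqref{eq:f} almost surely~\cite[Conjecture~4.5]{GS}.

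In this paper, we ask how far this landscape theorem can be strengthened into an algorithmic guarantee. We consider the method
\begin{equation}\label{eq:alg}
\bu^{t+1}=\bu^t-\frac{\eta_t}{n}\bg^t+\sigma\sqrt{2\eta_t}\,\bxi^t,\qquad \bg^t\in\partial f(\bu^t),
\end{equation}
where the $\bxi^t$ are independent standard Gaussian vectors, the $\eta_t\in(0,1/3]$ are deterministic, and the \emph{noise level} $\sigma\ge0$ is fixed. The factor $1/n$ is the natural normalization, since the quadratic pieces of $f$ have curvature up to $n$. This family contains the plain subgradient method as well as the method with a constant step size and any constant noise variance. The answer depends on the number $k$ of nonzero entries of $\bu^\star$.
\begin{itemize}
\item If $k\le cn$, then for every noise level, method~\eqref{eq:alg} started at the origin needs more than $e^{cn}$ iterations to get below $f(\bzero)$, with high probability. From a Gaussian initialization of any scale, the same holds with probability $1-O(k\log n/n)$. See Theorem~\ref{thm:discrete}.
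\item For the diffusion that~\eqref{eq:alg} discretizes, at a noise level that is small but not exponentially small, we determine the exponential rate of the escape time from the origin. The rate is positive exactly when $\lim k/n<1/4$. For $k=o(n)$ the escape time is $2^{n/2+o(n)}$. See Theorem~\ref{thm:exact}.
\end{itemize}
The reason is that the noise keeps the coordinates outside the support of $\bu^\star$ away from zero. Through the cross terms of $f$, these coordinates then act as an $\ell_1$ penalty on the coordinates inside the support. Lowering the noise level does not help, because $f-f(\bzero)$ is homogeneous of degree two near the origin.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the notation and lists the standard facts that we use. Sections~\ref{sec:discrete} and~\ref{sec:exact} prove the two theorems and can be read independently. Section~\ref{sec:conclusion} states what remains open.

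\subsection{Related works}\label{sec:related}
The closest work is that of Cai, Lai, and Li~\cite{CLL}, which treats the noiseless method. When $\bu^\star$ has no zero entries, they prove the conjecture of Guan and So for small harmonic step sizes~\cite[Corollary~3.3]{CLL}. When $u_1^\star=0$, they show that the method converges to the origin from the wedge $\{\bu:|u_i|<|u_1|/(n+1)\text{ for }i\ne1\}$~\cite[Proposition~3.2]{CLL}. Thus the failure of the conjecture for vectors with zero entries is due to them, as is the observation that a coordinate outside the support can suppress the others. However, their wedge has Gaussian measure $e^{-\Omega(n\log n)}$, so their result leaves open that the method succeeds with overwhelming probability. It also does not address noise, the usual remedy. We show that the failure probability tends to one for $k=o(n/\log n)$, and that no fixed noise level repairs this in subexponential time.

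A second line of work concerns saddle escape in general. For weakly convex functions, the guarantees in~\cite{BHS,DDD,DDJ} rely on active manifolds or on additional smoothness of the Moreau envelope. On the negative side, Du et al.~\cite{Du} construct smooth functions on which noiseless gradient descent is exponentially slow, and there perturbations restore efficiency. Kornowski, Padmanabhan, and Shamir~\cite{KPS} prove exponential lower bounds for all local algorithms on worst-case Lipschitz functions. Li and Hu~\cite{LH} give a planar function, not weakly convex, on which bounded noise fails. Our bounds concern one family of methods on a standard weakly convex problem with a benign landscape.

Finally, our obstruction is an entropic barrier. Such barriers give hitting-time lower bounds for tensor PCA~\cite{BGJ}, sparse PCA~\cite{BWZ}, and even unimodal posteriors~\cite{BMNW}, and sharp exponential mixing rates are known for spiked matrix models~\cite{GGY}. The bottleneck argument in Lemma~\ref{lem:well} is the standard one from this literature. The new parts of Section~\ref{sec:exact} are the identification and evaluation of the barrier for~\eqref{eq:f}, the proof that the dynamics started at the saddle point falls behind it, and the matching upper bound.

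\section{Notation and preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Given a set $\bbS\subseteq[n]$ of size $k\ge1$, put $\rho=k/n$ and
$$
X(\bu)=\frac1n\sum_{i\in\bbS}|u_i|,\qquad Y(\bu)=\frac1n\sum_{j\notin\bbS}|u_j|,\qquad M(\bu)=\frac1n\sum_{i\in\bbS}u_i,\qquad \Lambda=X+Y.
$$
Each of these functions is $n^{-1/2}$-Lipschitz. By the chain rule (see~\cite[Section~3]{GS}), $\partial f(\bu)$ consists of the vectors $\bZ\bu$, where $\bZ$ is symmetric with entries in $[-1,1]$ and $z_{ij}=\sgn(u_iu_j-u_i^\star u_j^\star)$ whenever $u_iu_j\ne u_i^\star u_j^\star$. In~\eqref{eq:alg}, the subgradient may be chosen by any rule that depends only on the past, and $\bu^0$ is independent of the noise.

\subsection{Diffusions with weakly convex potentials}\label{sec:facts}
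The following facts are needed only in Section~\ref{sec:exact}. Let $V:\R^n\to\R$ be such that $V+\frac12\|\cdot\|^2$ is convex and $\|\nabla V(\bz)\|\le\|\bz\|$ almost everywhere. From any fixed starting point, the equation
\begin{equation}\label{eq:sde}
d\bz_t=-\nabla V(\bz_t)\,dt+\sqrt2\,d\bB_t
\end{equation}
has a unique strong solution (by~\cite{Ver} and localization), and $\bz_t$ has a density $\mu_t$ for $t>0$. For a density $\mu$, let $I(\mu\mid V)=\int\|\nabla\log\mu+\nabla V\|^2d\mu$, which is infinite by convention if $\mu$ is not weakly differentiable.
\begin{itemize}
\item[(F1)] For Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(\bz_t)\le e^{2t}\operatorname{Lip}(\varphi)^2$. This is~\cite[Theorem~4.7.2]{BGL} for smooth $V$. It extends by mollifying $V$, which preserves weak convexity.
\item[(F2)] The free energy $\mathcal F(t)=\int(\log\mu_t+V)\,d\mu_t$ satisfies $\mathcal F(T)+\int_1^TI(\mu_t\mid V)\,dt\le\mathcal F(1)$ for $T\ge1$~\cite[Section~11.2]{AGS}.
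\item[(F3)] If $U:\R^n\to\R$ is convex, $\nu=e^{-U}$ is a probability density, and $\mu$ has a finite second moment, then $\KL(\mu\mid\nu)\le\mathcal W_2(\mu,\nu)\sqrt{I(\mu\mid U)}$. Here $\KL$ is relative entropy and $\mathcal W_2$ is the Wasserstein distance. This is the HWI inequality~\cite{OV}; see~\cite[Sections~9.4 and~10.4]{AGS} for nonsmooth $U$.
\item[(F4)] The semigroup $P_s$ of~\eqref{eq:sde} killed on leaving an open cube $\bbD$ is self-adjoint in $L^2(\bbD,e^{-V}d\bz)$, with Dirichlet form $\int\|\nabla\psi\|^2e^{-V}d\bz$ on $H_0^1(\bbD)$~\cite[Section~4.4]{FOT}.
\end{itemize}

\section{An exponential lower bound for the noisy subgradient method}\label{sec:discrete}
We state the lower bound for approximately sparse vectors. Given $\bbS$, define
$$
\omega:=\max\{|u_i^\star u_j^\star|^{1/2}:i\in[n],\ j\notin\bbS\}.
$$
Thus $\omega=0$ if $\bu^\star$ is supported on $\bbS$.

\begin{theorem}\label{thm:discrete}
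There are absolute constants $c,C>0$ with the following property. Run~\eqref{eq:alg} with any $\sigma\ge0$ and any deterministic $\eta_t\in(0,1/3]$. Suppose that $1\le k\le cn$ and $\omega\le c\sigma\sqrt{\eta_0}$. Then the event
$$
f(\bu^t)\ge f(\bzero)=\tfrac12\|\bu^\star\|_1^2\quad\text{for all }1\le t\le e^{cn}
$$
has probability at least
\begin{itemize}
\item[(a)] $1-Ce^{-cn}$, if $\bu^0=\bzero$;
\item[(b)] $1-Ck\log n/n$, if $\bu^0$ has i.i.d.\ centered Gaussian entries of any positive variance.
\end{itemize}
In case (b), if $\sigma=0$ and $\sum_t\eta_t=\infty$, then also $\bu^t\to\bzero$ with probability at least $1-Ck\log n/n$.
\end{theorem}

No assumption is made on the magnitudes of the nonzero entries of an exactly sparse $\bu^\star$. For $\sigma>0$, the theorem also covers an open set of vectors with no zero entries.

The proof shows that $X\le\Lambda/8$ along the iterates. We compare each $|u_i^t|$ with a reflected random walk, as in Lindley's recursion from queueing theory.

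\subsection{Coordinatewise estimates}
Write $X_t=X(\bu^t)$, $\Lambda_t=\Lambda(\bu^t)$, and $\theta_t=\sum_{l<t}\eta_l$. Let $\varsigma_i^t$ be the sign of $u_i^t$, taken to be $1$ at zero, and let $\zeta_i^t=\sigma\sqrt{2\eta_t}\,\varsigma_i^t\xi_i^t$. Since $\varsigma_i^t$ is determined by the past, the $\zeta_i^t$ are independent centered Gaussian variables with variances $2\sigma^2\eta_t$. We claim that
\begin{align}
|u_i^{t+1}|&\ge|u_i^t|-\eta_t\Lambda_t+\zeta_i^t,\label{eq:L}\\
|u_i^{t+1}|&\le\max\left\{|u_i^t|-\eta_t(\Lambda_t-2X_t-2\omega)+\zeta_i^t,\ \ \omega+\eta_t\Lambda_t+|\zeta_i^t|\right\}.\label{eq:U}
\end{align}
Indeed, we always have $|g_i^t|\le n\Lambda_t$. This gives~\eqref{eq:L}. It also shows that the second term in~\eqref{eq:U} bounds $-\varsigma_i^tu_i^{t+1}$, and bounds $|u_i^{t+1}|$ if $|u_i^t|\le\omega$. If $|u_i^t|>\omega$, then $\varsigma_i^tz_{ij}u_j^t=|u_j^t|$ for each $j\notin\bbS$ with $|u_j^t|>\omega$. Bounding all other terms below by $-|u_j^t|$, we get
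\begin{equation}\label{eq:drift}
\varsigma_i^tg_i^t\ge n(\Lambda_t-2X_t-2\omega),
\end{equation}
so the first term in~\eqref{eq:U} bounds $\varsigma_i^tu_i^{t+1}$.

Next, put $\phi=\sigma/30$ and $\phi_t=\phi\min\{1,\sqrt{\theta_t}\}$, and define
$$
W_i(s,t)=\sum_{l=s}^{t-1}\zeta_i^l,\qquad R_i^t=\max_{0\le s\le t}\left\{|W_i(s,t)|-\frac{\phi}{16}(\theta_t-\theta_s-2)_+\right\}\ge0.
$$
The following lemma says that the noise keeps $\Lambda_t$ away from zero, while only a small part of the noise falls on $\bbS$.

\begin{lemma}\label{lem:noise}
There are absolute constants $C_0,c,C>0$ such that, if $k\le cn$, then for each $t\ge1$ the following hold with probability at least $1-Ce^{-cn}$:
\begin{gather}
\Lambda_t\ge\phi_t,\qquad\text{and}\qquad\Lambda_0\le10\Lambda_t\ \text{ if }\theta_t\le1;\label{eq:G1}\\
\frac1n\sum_{i\in[n]}R_i^t\le C_0\phi_t,\qquad\frac1n\sum_{i\in\bbS}R_i^t\le\frac{\phi_t}{200}.\label{eq:G2}
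\end{gather}
If $\sigma=0$, they hold surely.
\end{lemma}

\begin{proof}
Let $\bar\theta=\min\{1,\theta_t\}$, and let $s$ be the largest index with $\theta_t-\theta_s\ge\bar\theta$. Then $\theta_t-\theta_s\le\frac43\bar\theta$, and $s=0$ if $\theta_t\le1$. Averaging~\eqref{eq:L} over $i$ gives $\Lambda_{l+1}\ge(1-\eta_l)\Lambda_l+\bar\zeta^l$, where $\bar\zeta^l=\frac1n\sum_i\zeta_i^l$. Since $1-\eta\ge4^{-\eta}$ on $[0,1/3]$, we obtain for $s\le l\le t$ that
$$
\Lambda_t\ge\frac{\Lambda_l}{8}+E_l,\qquad E_l:=\sum_{p=l}^{t-1}\bar\zeta^p\prod_{q=p+1}^{t-1}(1-\eta_q).
$$
As $l$ decreases, $E_l$ is a Gaussian random walk with total variance at most $3\sigma^2\bar\theta/n$. By L\'evy's maximal inequality, $\max_l|E_l|\le\phi_t/4$ except with probability $Ce^{-cn}$. In that case
\begin{equation}\label{eq:back}
\Lambda_l\le8\Lambda_t+2\phi_t\qquad(s\le l\le t).
\end{equation}
Summing~\eqref{eq:L} over time also gives $|u_i^t|\ge(W_i(s,t))_+-\sum_{l=s}^{t-1}\eta_l\Lambda_l$. The variables $(W_i(s,t))_+$ are independent with mean at least $\sigma\sqrt{\bar\theta/\pi}$. By Gaussian concentration, their average is at least $\frac12\sigma\sqrt{\bar\theta}=15\phi_t$ except with probability $e^{-cn}$. Hence $\Lambda_t\ge15\phi_t-\frac43(8\Lambda_t+2\phi_t)$, which implies $\Lambda_t\ge\phi_t$. Together with~\eqref{eq:back}, this proves~\eqref{eq:G1}. For $\sigma=0$ the argument is deterministic, and $R_i^t=0$.

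Let $\sigma>0$. The variables $R_i^t$, $i\in[n]$, are independent. Viewed as a function of $\theta_t-\theta_s$, the sum $W_i(s,t)$ is a sampled Brownian motion. Thus, for a standard Brownian motion $B$, the ratio $R_i^t/\phi_t$ is stochastically dominated by $30\sqrt2\sup_{x\le1}|B_x|$ if $\theta_t\le1$, and by $\sup_{x\ge0}\{30\sqrt2|B_x|-(x-2)/16\}$ otherwise. Both have exponential tails, so $\E\exp(c_1R_i^t/\phi_t)\le2$ for an absolute $c_1>0$. For any $\mathbb I\subseteq[n]$ and $a>0$, Markov's inequality gives
$$
\Prob\Big(\sum_{i\in\mathbb I}R_i^t>an\phi_t\Big)\le2^{|\mathbb I|}e^{-c_1an}.
$$
Taking $(\mathbb I,a)=([n],C_0)$ with $C_0=1/c_1$, and then $(\mathbb I,a)=(\bbS,1/200)$, proves~\eqref{eq:G2}.
\end{proof}

\subsection{A deterministic trapping condition}
Let $C_1=40(1+C_0)$, and define
$$
\Psi(b)=\frac1n\sum_{i\in[n]}(|u_i^0|-b)_+,\qquad\Psi_{\bbS}(b)=\frac1n\sum_{i\in\bbS}(|u_i^0|-b)_+.
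$$
We consider initial points for which, for some $\delta\in(0,1/8]$,
\begin{equation}\label{eq:init}
\rho\le\frac{\delta}{C_1}\qquad\text{and}\qquad\Psi_{\bbS}(b)\le\frac{\delta}{C_1}\Psi\big((1+6\delta)b\big)\quad\text{for all }b\ge0.
\end{equation}

\begin{proposition}\label{prop:trap}
Suppose that~\eqref{eq:init} holds, that $\omega\le\phi_1/128$, and that~\eqref{eq:G1} and~\eqref{eq:G2} hold for $1\le t\le N$. Then $X_t+\omega\le\Lambda_t/8$ for $1\le t\le N$.
\end{proposition}

\begin{proof}
Put $\widetilde X_0=X_0$ and $\widetilde X_t=X_t+\omega$ for $t\ge1$. Let $t_1$ be the first time at which $8\delta\Lambda_t<\phi$, with $t_1=\infty$ if there is none. We prove by induction that
$$
\widetilde X_t\le\Lambda_t/8,\qquad\text{and}\qquad\widetilde X_t\le\delta\Lambda_t\ \text{ if }t<t_1.
$$
For $t=0$ this follows from~\eqref{eq:init} with $b=0$. Fix $1\le t\le N$ and assume the claim at all earlier times. For $p\le t$, define
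$$
D_p=\sum_{l<p}\eta_l(\Lambda_l-2\widetilde X_l)-\frac{\phi}{16}(\theta_p-2)_+.
$$
This sequence starts at zero and is nondecreasing. Indeed, $\Lambda_l-2\widetilde X_l\ge\frac34\Lambda_l$, and $\theta_{l+1}>2$ implies $\theta_l\ge1$ and hence $\Lambda_l\ge\phi$.

\emph{Step 1: Unrolling the recursion.} Fix $i$ and apply~\eqref{eq:U} backwards from time $t$. If the first term attains the maximum at every step, then
$$
|u_i^t|\le|u_i^0|-D_t+R_i^t+\omega,
$$
where the last term accounts for $2\eta_0\omega$. Otherwise, let $s<t$ be the last step at which it does not, and put $b=\sum_{l=s+1}^{t-1}\eta_l\Lambda_l$. Then
\begin{equation}\label{eq:reflect}
|u_i^t|\le\omega+\eta_s\Lambda_s+|\zeta_i^s|+W_i(s+1,t)-\tfrac34b.
\end{equation}
The index $s$ and the indices with $\theta_l<1$ have total step size less than $2$, so~\eqref{eq:G1} gives $b\ge\phi(\theta_t-\theta_s-2)_+$. Therefore $|W_j(s,t)|$ and $|W_j(s+1,t)|$ are at most $R_j^t+b/16$ for every $j$. In particular,
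$$
|\zeta_i^s|+W_i(s+1,t)\le3R_i^t+\tfrac3{16}b.
$$
Summing~\eqref{eq:L} from $s$ to $t-1$, averaging over the coordinates, and using $\frac1n\sum_jR_j^t\le C_0\Lambda_t$, we also get
$$
\eta_s\Lambda_s\le\tfrac12(1-\eta_s)\Lambda_s\le\tfrac12\left((1+C_0)\Lambda_t+\tfrac{17}{16}b\right).
$$
The total coefficient of $b$ in~\eqref{eq:reflect} is then $\frac{17}{32}+\frac3{16}-\frac34<0$. In both cases, we conclude that
$$
|u_i^t|\le(|u_i^0|-D_t)_++\tfrac12(1+C_0)\Lambda_t+3R_i^t+\omega.
$$
We sum over $i\in\bbS$ and use~\eqref{eq:G2}, $\rho\le\delta/C_1$, and $2\omega\le\phi_t/64$ to obtain
\begin{equation}\label{eq:key}
\widetilde X_t\le\Psi_{\bbS}(D_t)+\frac\delta4\Lambda_t+\frac{\phi_t}{32}.
\end{equation}

\emph{Step 2: The contribution of the initial point.} Let $p\le\min\{t,t_1\}$ and $b_p=\sum_{l<p}\eta_l\Lambda_l$. By the definition of $t_1$, we have $\phi\theta_p/16\le\delta b_p/2$. The induction hypothesis then gives $D_p\ge(1-\frac52\delta)b_p$. On the other hand,~\eqref{eq:L} gives $|u_j^p|\ge|u_j^0|-(1+\frac\delta2)b_p-R_j^p$, whence $\Psi((1+\frac\delta2)b_p)\le(1+C_0)\Lambda_p$. Since $(1+6\delta)(1-\frac52\delta)\ge1+\frac\delta2$, condition~\eqref{eq:init} implies
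\begin{equation}\label{eq:initterm}
\Psi_{\bbS}(D_p)\le\frac{\delta}{C_1}(1+C_0)\Lambda_p\le\frac\delta4\Lambda_p.
\end{equation}

\emph{Step 3: Closing the induction.} If $t<t_1$, then $\phi_t/32\le\delta\Lambda_t/4$, so~\eqref{eq:key} and~\eqref{eq:initterm} give $\widetilde X_t\le\delta\Lambda_t$. If $t\ge t_1$, then by~\eqref{eq:key} and~\eqref{eq:G1} it suffices to show that $\Psi_{\bbS}(D_t)\le\Lambda_t/32$. When $\theta_t\ge1$, we have
$$
\Psi_{\bbS}(D_t)\le\Psi_{\bbS}(D_{t_1})\le\frac\delta4\Lambda_{t_1}\le\frac{\phi}{32}\le\frac{\Lambda_t}{32}.
$$
When $\theta_t<1$, we have $\Psi_{\bbS}(D_t)\le\Psi_{\bbS}(0)\le\delta\Lambda_0/C_1\le\Lambda_t/32$ by~\eqref{eq:G1}.
\end{proof}

\subsection{Gaussian initializations and the proof of the lower bound}

\begin{lemma}\label{lem:gauss}
Let $n\ge e^8$ and $\delta=1/\log n$. If $\bu^0$ has i.i.d.\ centered Gaussian entries, then~\eqref{eq:init} holds with probability at least $1-C\rho\log n$.
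\end{lemma}

\begin{proof}
We may assume that $\rho\le\delta/C_1$, since otherwise the bound is vacuous for $C\ge C_1$. By scaling, we may assume unit variance. Let $Q(a)=\Prob(|u_1^0|>a)$. Let $N(a)$ and $N_{\bbS}(a)$ count the indices in $[n]$ and in $\bbS$, respectively, with $|u_i^0|>a$. Put $\beta=1+6\delta$. The standard bounds $Q(a)\le e^{-a^2/2}$ and $-Q'(a)/Q(a)\le a+1$ give an absolute constant $C_2\ge1$ such that
$$
Q(a)\le C_2Q(\beta a)\quad\text{whenever }Q(a)\ge1/n.
$$
Set $\kappa=\delta/(4C_1C_2)$. The process $N_{\bbS}(a)/Q(a)$, $a\ge0$, is a nonnegative martingale with mean $k$. By Doob's inequality, $N_{\bbS}(a)\le\kappa nQ(a)$ for all $a$ except with probability $\rho/\kappa$. Next, apply the Chernoff bound at the points where $nQ(a)=2^j\cdot8\log n$, $j=0,1,\dots$, and use monotonicity between them. This shows that $N(a)\ge nQ(a)/4$ for all $a$ with $nQ(a)\ge8\log n$, except with probability $\sum_{j\ge0}n^{-2^j}\le2/n$.

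Suppose that both estimates hold. If $N_{\bbS}(a)\ge1$, then $nQ(a)\ge1/\kappa$, and hence $nQ(\beta a)\ge4C_1\log n$. It follows that
$$
N_{\bbS}(a)\le\kappa C_2nQ(\beta a)\le\frac{\delta}{C_1}N(\beta a).
$$
The inequality between the outer terms is trivial if $N_{\bbS}(a)=0$. Integrating it over $a\ge b$ gives~\eqref{eq:init}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
For $c$ small enough, we have $\omega\le\phi_1/128$. In case (a), condition~\eqref{eq:init} holds with $\delta=1/8$. In case (b), it holds with the required probability by Lemma~\ref{lem:gauss}; bounded $n$ is absorbed by $C$. By Lemma~\ref{lem:noise} and a union bound, after decreasing $c$, inequalities~\eqref{eq:G1} and~\eqref{eq:G2} hold for all $1\le t\le e^{cn}$ except with probability $Ce^{-cn}$. Proposition~\ref{prop:trap} then gives $X_t+\omega\le\Lambda_t/8$ at these times.

The quantity $|u_iu_j-u_i^\star u_j^\star|-|u_i^\star u_j^\star|$ is at least $-|u_iu_j|$ for $i,j\in\bbS$, and at least $|u_iu_j|-2\omega^2$ for all other pairs. Therefore
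$$
f(\bu^t)-f(\bzero)\ge\frac{n^2}{2}\left(\Lambda_t^2-2X_t^2-2\omega^2\right)\ge0.
$$

Finally, let $\sigma=0$, so that $\omega=0$. Under~\eqref{eq:init}, we have $X_t\le\Lambda_t/8$ for all $t$. By~\eqref{eq:drift}, $\langle\bg^t,\bu^t\rangle\ge\frac34n^2\Lambda_t^2$, while $\|\bg^t\|^2\le n^3\Lambda_t^2$. Hence $\|\bu^{t+1}\|^2\le\|\bu^t\|^2-\eta_tn\Lambda_t^2\le(1-\eta_t/n)\|\bu^t\|^2$, and $\bu^t\to\bzero$ if $\sum_t\eta_t=\infty$.
\end{proof}

\section{The exact escape exponent in continuous time}\label{sec:exact}
Method~\eqref{eq:alg} is the Euler--Maruyama scheme, with time steps $\eta_t$, for the Langevin diffusion
\begin{equation}\label{eq:langevin}
d\bu_t=-\frac1n\nabla f(\bu_t)\,dt+\sigma\sqrt2\,d\bB_t.
\end{equation}
In this section, $\sigma>0$ and $\bbS$ is the support of $\bu^\star$. Fix a radius $0<r\le\min_{i\in\bbS}|u_i^\star|$, and define the escape time
$$
\tau=\inf\{t\ge0:\|\bu_t\|_\infty\ge r\}.
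$$
If $r$ is at most half its largest allowed value, then $\bu_t$ stays at distance at least $\|\bu^\star\|/2$ from both minimizers before time $\tau$. Define
$$
\Delta(\rho)=\begin{cases}\rho\log(4\rho)+\dfrac{1-2\rho}{2}\log(2-4\rho),&0\le\rho<1/4,\\ 0,&1/4\le\rho\le1,\end{cases}
$$
with $0\log0=0$. On $[0,1/4]$, this is half the relative entropy of $\operatorname{Bernoulli}(2\rho)$ with respect to $\operatorname{Bernoulli}(1/2)$. It therefore decreases strictly and continuously from $\frac12\log2$ to $0$.

\begin{theorem}\label{thm:exact}
Let $\bu^\star$ have exactly $k\ge1$ nonzero entries, and put $L=r/\sigma$.
\begin{itemize}
\item[(a)] If $L\ge1$, then from every starting point, $\E\tau\le110\,n^4L^8e^{n\Delta(k/n)}$.
\item[(b)] Consider a sequence of instances with $n\to\infty$, $k/n\to\rho_\infty$, and $L\ge Cn$, where $C$ is a sufficiently large absolute constant. If $\bu_0=\bzero$, then $\Prob(\tau>e^{n(\Delta(\rho_\infty)-\gamma)})\to1$ for every $\gamma>0$.
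\end{itemize}
In particular, if in (b) also $\log L=o(n)$, then $n^{-1}\log\tau\to\Delta(\rho_\infty)$ in probability.
\end{theorem}

For example, take $\sigma=r/n^2$. The escape time from the origin is $2^{n/2+o(n)}$ for $k=o(n)$, is exponential for every limiting density below $1/4$, and is polynomial for $k\ge n/4$.

We first remove $\sigma$ by scaling. After changing the signs of coordinates, we may assume that $\bu^\star\ge\bzero$. On the cube $\bbD=(-L,L)^n$, we then have
$$
f(\sigma\bz)=f(\bzero)+n\sigma^2V(\bz),\qquad V:=V_0-\frac n2M^2,\qquad V_0:=\frac n2(Y^2+2XY).
$$
Almost everywhere,
\begin{equation}\label{eq:grad}
\partial_iV=Y\sgn z_i-M\quad(i\in\bbS),\qquad\partial_jV=(X+Y)\sgn z_j\quad(j\notin\bbS).
\end{equation}
In particular, $\|\nabla V\|\le\sqrt n\,\Lambda\le\|\bz\|$. Moreover, $V$ is the maximum of $\bz^\top\bZ\bz/(2n)$ over all symmetric $\pm1$ matrices equal to $-1$ on $\bbS\times\bbS$, so $V+\frac12\|\cdot\|^2$ is convex. Hence Section~\ref{sec:facts} applies. Until time $\tau$, the process $\bu_t/\sigma$ agrees with the solution $\bz_t$ of~\eqref{eq:sde}. We work with the latter on all of $\R^n$, and $\tau$ is its exit time from $\bbD$. We write $\bx$ for the vector obtained from $\bz$ by setting the coordinates outside $\bbS$ to zero.

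\subsection{The height of the barrier}
Assume that $k<n/4$, and let $m=n-k$. The set $\{Y\le y\}$ has volume $(2ny)^m/m!$ in the coordinates outside $\bbS$. Integrating first over the coordinates in $\bbS$, we get
\begin{equation}\label{eq:Z}
Z_0:=\int e^{-V_0}d\bz=\frac{(2n)^m}{(m-1)!}\int_0^\infty\Big(\frac2y\Big)^ky^{m-1}e^{-ny^2/2}\,dy.
\end{equation}
By Stirling's formula, uniformly in $k<n/4$,
\begin{equation}\label{eq:logZ}
\frac1n\log Z_0=\log2+\frac12-(1-\rho)\log(1-\rho)+\frac{1-2\rho}{2}\log(1-2\rho)+o(1).
\end{equation}
Let $\pi_0$ be the probability measure with density $e^{-V_0}/Z_0$, and let $\pi\ge\pi_0$ be the measure with density $e^{-V}/Z_0$. Under $\pi_0$, the variable $nY^2$ is chi-squared with $n-2k\ge n/2$ degrees of freedom, and $nXY$ has the $\operatorname{Gamma}(k,1)$ distribution. Chernoff bounds for both tails of $Y^2$ and the upper tail of $XY$ give an absolute constant $K\ge3$ such that
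\begin{equation}\label{eq:K}
\pi_0\big(\Lambda\ge(K-1)/\sqrt2\big)\le2^{-n}.
\end{equation}
Put $a=\sqrt{1-4\rho}$, and define the $1$-Lipschitz cutoff
$$
\psi=\min\left\{1,\ \sqrt n\,(aY-|M|)_+,\ \sqrt n\,(K-\Lambda)_+\right\}.
$$

\begin{lemma}\label{lem:well}
Let $k<n/4$ and $L>Kn$, and put $q_s(\bz)=\Prob(\tau\le s\mid\bz_0=\bz)$. Then
$$
\int_{\{\psi=1\}}q_s\,d\pi_0\le5(1+s)e^{-n\Delta(\rho)}\qquad\text{for all }s\ge0.
$$
\end{lemma}

\begin{proof}
The layer $\mathbb L=\{0<\psi<1\}$ is covered by the two strips $\{|M\mp aY|\le n^{-1/2}\}$ and the set $\{|M|\le aY,\ \Lambda\ge K-1\}$. On the first strip, completing the square gives
$$
e^{-V}\le\sqrt e\,\exp\left(-nY(X-aM)-\frac n2(1+a^2)Y^2\right).
$$
Integrate the right-hand side over $\R^n$ as in~\eqref{eq:Z}. Each coordinate in $\bbS$ now contributes $2/((1-a^2)y)$. After rescaling $y$, we find that the strip has $\pi$-measure at most
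$$
\sqrt e\,(1-a^2)^{-k}(1+a^2)^{-(n-2k)/2}=\sqrt e\,e^{-n\Delta(\rho)}.
$$
The second strip is symmetric. On the third set, $M^2\le XY$ and so $V\ge V_0/2$. By homogeneity and~\eqref{eq:K}, its $\pi$-measure is at most $2^{n/2}2^{-n}\le e^{-n\Delta(\rho)}$. Thus $\pi(\mathbb L)\le5e^{-n\Delta(\rho)}$.

The function $\psi$ has compact support in $\bbD$. By (F4), the spectral theorem, and $e^{-x}\ge1-x$,
$$
\int\psi(1-q_s)\,d\pi\ge\int\psi\,P_s\psi\,d\pi\ge\int\psi^2d\pi-s\int\|\nabla\psi\|^2d\pi.
$$
Both $\psi-\psi^2$ and $\|\nabla\psi\|^2$ are at most one and vanish almost everywhere outside $\mathbb L$. Hence $\int\psi q_s\,d\pi\le(1+s)\pi(\mathbb L)$, and the claim follows from $\pi_0\le\pi$.
\end{proof}

\subsection{Relaxation from the saddle point}
Lemma~\ref{lem:well} concerns starting points drawn from $\pi_0$. To use it, we show that the process started at the origin comes close to $\pi_0$ in relative entropy per coordinate within bounded time.

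\begin{lemma}\label{lem:relax}
For every $\varepsilon>0$, there are $T$ and $n_0$ with the following property. If $n\ge n_0$, $k<n/4$, and $\bz_0=\bzero$, then at some deterministic time $t\in[1,T]$,
$$
\KL(\mu_t\mid\pi_0)\le\varepsilon n,\qquad\E Y(\bz_t)\ge\tfrac12,\qquad\E\Lambda(\bz_t)\le2.
$$
\end{lemma}

\begin{proof}
Take $T$ large, put $\delta=(\log T)^{-1/2}$, and take $n$ large in terms of $T$. All implied constants below are absolute. By (F1) and the symmetry $\bz\mapsto-\bz$, for $t\le T$ we have
\begin{equation}\label{eq:var}
\E M(\bz_t)=0,\qquad\operatorname{Var}X(\bz_t),\ \operatorname{Var}Y(\bz_t),\ \operatorname{Var}M(\bz_t)\le e^{2T}/n.
\end{equation}
It\^o's formula and the homogeneity of $V$ give $\frac{d}{dt}\E\|\bz_t\|^2=2n-4\E V\le2n+2n\E M^2\le3n$. Thus $\E\|\bz_t\|^2\le3nt$.

\emph{Step 1: A time with small Fisher information.} The density of $N(\bzero,2\bI)$ is at most one. By Girsanov's theorem,
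$$
\int\log\mu_1\,d\mu_1\le\KL\big(\mu_1\mid N(\bzero,2\bI)\big)\le\frac14\int_0^1\E\|\nabla V(\bz_t)\|^2dt\le n.
$$
As $V\le\frac12\|\bz\|^2$, this gives $\mathcal F(1)\le Cn$. In the other direction,~\eqref{eq:logZ} and~\eqref{eq:var} give
$$
\mathcal F(T)=\KL(\mu_T\mid\pi_0)-\log Z_0-\frac n2\E M(\bz_T)^2\ge-Cn.
$$
By (F2), $\int_1^TI(\mu_t\mid V)\,dt\le Cn$. Since $\int_1^Tdt/t=\delta^{-2}$, there is $t\in[1,T]$ with
\begin{equation}\label{eq:fisher}
I(\mu_t\mid V)\le C\delta^2n/t.
\end{equation}
We fix this $t$ and write $\bar X=\E X(\bz_t)$ and $\bar Y=\E Y(\bz_t)$.

\emph{Step 2: The values of $\bar X$ and $\bar Y$.} Let $\bv$ be either of the linear vector fields $\bx$ and $\bz-\bx$. Integration by parts is justified by the finite second moment and~\eqref{eq:fisher}. Together with the Cauchy--Schwarz inequality, it gives
$$
\big|\E\big(\langle\bv,\nabla V\rangle-\operatorname{div}\bv\big)\big|=\left|\int\langle\bv,\nabla\log\mu_t+\nabla V\rangle\,d\mu_t\right|\le\sqrt{3nt\,I(\mu_t\mid V)}\le C\delta n.
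$$
By~\eqref{eq:grad}, these two estimates read $\E(XY-M^2)=\rho+O(\delta)$ and $\E(XY+Y^2)=1-\rho+O(\delta)$. Using~\eqref{eq:var}, we obtain
\begin{equation}\label{eq:means}
\bar Y=\sqrt{1-2\rho}+O(\delta),\qquad\bar X+\bar Y=\frac{1-\rho}{\sqrt{1-2\rho}}+O(\delta),\qquad\bar Y^2+2\bar X\bar Y=1+O(\delta).
\end{equation}
For small $\delta$, this proves the last two assertions of the lemma.

\emph{Step 3: Relative entropy.} Let $\nu=e^{-U}$ be the product of centered Laplace densities with rate $\bar Y$ on the coordinates in $\bbS$ and rate $\bar X+\bar Y$ on the others. By~\eqref{eq:grad} and~\eqref{eq:var}, $\E\|\nabla U-\nabla V\|^2\le4e^{2T}$. Hence $I(\mu_t\mid U)\le C\delta^2n/t$ for large $n$. The second moments give $\mathcal W_2(\mu_t,\nu)\le C\sqrt{nt}$, so (F3) yields $\KL(\mu_t\mid\nu)\le C\delta n$. Finally, by~\eqref{eq:means} and~\eqref{eq:logZ},
\begin{align*}
\frac1n\E\log\nu(\bz_t)&=\rho\log\frac{\bar Y}{2}+(1-\rho)\log\frac{\bar X+\bar Y}{2}-(\bar Y^2+2\bar X\bar Y)\\
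&=-\frac1n\log Z_0-\frac12+O(\delta)=\frac1n\E\log\frac{e^{-V_0(\bz_t)}}{Z_0}+O(\delta).
\end{align*}
Therefore $\KL(\mu_t\mid\pi_0)\le C\delta n$, which is at most $\varepsilon n$ if $T$ is large enough.
\end{proof}

\subsection{A matching spectral bound}
We now allow any $1\le k\le n$. A classical way to bound a Dirichlet eigenvalue from below is to exhibit a vector field with positive divergence. For our potential, there is an explicit field whose weighted divergence depends on $M$ alone.

\begin{proposition}\label{prop:eig}
Let $L\ge1$. The smallest eigenvalue $\lambda$ of the Dirichlet form in (F4) satisfies
$$
\lambda^{-1}\le36\,nL^6\rho^{-2}e^{n\Delta(\rho)}.
$$
\end{proposition}

\begin{proof}
\emph{Step 1: An identity.} For a locally Lipschitz vector field $\bv$, write $\D\bv=\operatorname{div}\bv-\langle\nabla V,\bv\rangle$. Define $\bw$ by
$$
w_i=1+Y|z_i|+2Mz_i\quad(i\in\bbS),\qquad w_j=-Mz_j\quad(j\notin\bbS).
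$$
With $\Sigma=\sum_{i\in\bbS}\sgn z_i$, direct computation from~\eqref{eq:grad} gives, almost everywhere,
$$
\operatorname{div}\bw=Y\Sigma+(3k-n+2)M,\qquad\langle\nabla V,\bw\rangle=Y\Sigma-kM-2nM^3.
$$
Consequently,
\begin{align*}
\D\bw&=nM(2M^2+4\rho-1)+2M,&\langle\bw,\nabla M\rangle&=\rho+XY+2M^2,\\
\D\bx&=n(\rho+M^2-XY),&\langle\bx,\nabla M\rangle&=M.
\end{align*}
Let $G$ be an even function with Lipschitz derivative. Put $\chi(M)=Me^{nG(M)}$ and $\bv=\chi(M)\bw+\frac1n\chi'(M)\bx$. The terms in $XY$ cancel, and
$$
\D\bv=\big(nM(2M^2+4\rho-1)+2M\big)\chi+(2\rho+3M^2)\chi'+\frac Mn\chi''.
$$
Substituting for $\chi$, we obtain
\begin{equation}\label{eq:div}
e^{-nG}\D\bv=nM\,p_M(M+G')+2\rho+5M^2+2MG'+M^2G'',
\end{equation}
where $p_M(h):=Mh^2+(M^2+2\rho)h-(1-2\rho)M$. The right-hand side is even in $M$, so we consider only $M\ge0$. Note that $p_M(M)=M(2M^2+4\rho-1)$.

\emph{Step 2: The choice of $G$.} We choose $G$ so that
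\begin{equation}\label{eq:G}
\D\bv\ge2\rho e^{nG},\qquad0\le MG'\le1,\qquad0\le G\le\Delta(\rho).
\end{equation}
If $\rho\ge1/4$, then $G=0$ works. Otherwise, let $M_*=\sqrt{(1-4\rho)/2}$, and let
$$
h(M)=\frac{2(1-2\rho)M}{M^2+2\rho+\sqrt{(M^2+2\rho)^2+4(1-2\rho)M^2}}
$$
be the nonnegative root of $p_M$. This function is smooth, with $h(0)=0$, $h(M_*)=M_*$, and $h(M)>M$ on $(0,M_*)$. Set $G(0)=0$, $G'=h-M$ on $[0,M_*]$, and $G'=0$ on $[M_*,\infty)$. Then the first term on the right of~\eqref{eq:div} is nonnegative. On $(0,M_*)$, we have
\begin{equation}\label{eq:curve}
h^2+Mh+2\rho h/M=1-2\rho.
\end{equation}
Thus $Mh\le1$. Differentiation gives $(2h+M+2\rho/M)h'=2\rho h/M^2-h\ge-h$, so $G''\ge-3/2$. This proves the first two parts of~\eqref{eq:G}.

For the third part, put $q=M/h$. Equation~\eqref{eq:curve} becomes $h^2=\frac1{1+q}-\frac{2\rho}{q}$, and $q$ goes from $q_0=2\rho/(1-2\rho)$ to $1$ as $M$ goes from $0$ to $M_*$. Hence
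$$
\max G=\int_0^{M_*}(h-M)\,dM=\frac12\int_0^{M_*}(h-Mh')\,dM=\frac12\int_{q_0}^1\Big(\frac1{1+q}-\frac{2\rho}{q}\Big)dq=\Delta(\rho).
$$

\emph{Step 3: The eigenvalue.} On $\bbD$, every coordinate of $\bw$ is at most $4L^2$ in absolute value, $|\chi|\le Le^{nG}$, and $|\chi'|/n\le2e^{nG}$. Thus $\|\bv\|\le6\sqrt nL^3e^{nG}$. For $\varphi\in C_c^\infty(\bbD)$, integration by parts and~\eqref{eq:G} give
$$
2\rho\int\varphi^2e^{nG-V}\le\int\varphi^2(\D\bv)e^{-V}=-2\int\varphi\langle\nabla\varphi,\bv\rangle e^{-V}\le12\sqrt nL^3\int|\varphi|\,\|\nabla\varphi\|e^{nG-V}.
$$
By the Cauchy--Schwarz inequality, $\int\varphi^2e^{nG-V}\le36nL^6\rho^{-2}\int\|\nabla\varphi\|^2e^{nG-V}$. The claim follows since $1\le e^{nG}\le e^{n\Delta(\rho)}$.
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) On $\bbD$, we have $|V|\le nL^2/2$ and $\|\nabla V\|^2\le nL^2$. The probability of staying in $\bbD$ up to time $s$ is $P_s1$. By (F4),
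$$
\int_{\bbD}(P_s1)^2d\bz\le e^{nL^2/2}e^{-2\lambda s}\int_{\bbD}e^{-V}d\bz\le e^{nL^2}(2L)^ne^{-2\lambda s}.
$$
Up to time $\min\{1,\tau\}$, the Girsanov density of~\eqref{eq:sde} with respect to the driftless process has second moment at most $e^{nL^2/2}$. The driftless process at time one has a density bounded by one. The Markov property and the Cauchy--Schwarz inequality therefore give, from any starting point,
$$
\Prob(\tau>1+s)\le e^{nL^2/4}\Big(\int_{\bbD}(P_s1)^2d\bz\Big)^{1/2}\le e^{2nL^2-\lambda s}.
$$
Hence $\E\tau\le1+(2nL^2+1)/\lambda$. Proposition~\ref{prop:eig} and $\rho\ge1/n$ finish the proof of (a).

(b) Take $C=K+1$. For fixed $T$, Gronwall's inequality gives $\sup_{t\le T}\|\bz_t\|\le\sqrt2e^T\sup_{t\le T}\|\bB_t\|$, which is of order $\sqrt n$ in probability. Since $L\ge n$, we have $\Prob(\tau\le T)\to0$. This settles the case $\gamma\ge\Delta(\rho_\infty)$.

Now let $\gamma<\Delta(\rho_\infty)$, so that $\rho_\infty<1/4$, and put $s=e^{n(\Delta(\rho_\infty)-\gamma)}$. By Lemma~\ref{lem:well} and Markov's inequality, the set $\mathbb A=\{\psi=1,\ q_s\ge1/n\}$ satisfies $\pi_0(\mathbb A)\le e^{-\gamma n/2}$ for large $n$. Given $\varepsilon>0$, take $T$ and $t$ from Lemma~\ref{lem:relax}. The data-processing inequality for relative entropy gives
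$$
\mu_t(\mathbb A)\le\frac{\KL(\mu_t\mid\pi_0)+\log2}{\log(1/\pi_0(\mathbb A))}\le\frac{2\varepsilon}{\gamma}+o(1).
$$
The number $a=\sqrt{1-4\rho}$ stays bounded away from zero. Lemma~\ref{lem:relax} and~\eqref{eq:var} thus imply $\Prob(\psi(\bz_t)=1)\to1$. By the Markov property at time $t$,
$$
\Prob(\tau\le s)\le\Prob(\tau\le T)+\Prob(\psi(\bz_t)<1)+\mu_t(\mathbb A)+\frac1n\le\frac{2\varepsilon}{\gamma}+o(1).
$$
Since $\varepsilon$ is arbitrary, (b) follows. The last assertion follows from (b), (a), and Markov's inequality.
\end{proof}

\section{Concluding remarks and future works}\label{sec:conclusion}
The absence of spurious second-order stationary points in~\eqref{eq:f} holds for every planted vector, but its usual algorithmic consequence does not. For sparse vectors, the subgradient method is trapped for exponentially long at every fixed noise level. In continuous time and at small noise, the exponential trap at the origin disappears exactly at density $1/4$.

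Three limits of these results suggest further questions. First, we proved the threshold $1/4$ and the exponent $\Delta$ only for the diffusion; for the discrete method, Theorem~\ref{thm:discrete} covers densities below a small unspecified constant. Second, Theorem~\ref{thm:exact}(a) bounds the time to leave a neighborhood of the origin, and not the time to reach $\pm\bu^\star$. Third, the lower bounds concern a fixed noise level. They do not cover restarts, noise levels that change over time, or proximal methods. It would be interesting to know which of these modifications turns the landscape theorem of Guan and So into a polynomial-time guarantee for all planted vectors.

\begin{thebibliography}{99}
\small
\bibitem{ge2015} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan, ``Escaping from saddle points---online stochastic gradient for tensor decomposition,'' in \emph{Proc. COLT}, 2015.
\bibitem{jin2021} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' \emph{J. ACM}, vol.~68, no.~2, 2021.
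\bibitem{GS} J.~Guan and A.~M.-C. So, ``$\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points,'' arXiv:2410.05025, 2024.
\bibitem{JL} C.~Josz and L.~Lai, ``Nonsmooth rank-one symmetric matrix factorization landscape,'' arXiv:2410.17487, 2024.
\bibitem{CLL} Z.~Cai, L.~Lai, and T.~Li, ``Global convergence of the subgradient method for robust signal recovery,'' arXiv:2601.10062, 2026.
\bibitem{BHS} P.~Bianchi, W.~Hachem, and S.~Schechtman, ``Stochastic subgradient descent escapes active strict saddles on weakly convex functions,'' \emph{Math. Oper. Res.}, vol.~49, no.~3, pp.~1761--1790, 2024.
\bibitem{DDD} D.~Davis, M.~D\'iaz, and D.~Drusvyatskiy, ``Escaping strict saddle points of the Moreau envelope in nonsmooth optimization,'' arXiv:2106.09815, 2021.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization,'' arXiv:2108.11832, 2021.
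\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh, ``Gradient descent can take exponential time to escape saddle points,'' arXiv:1705.10412, 2017.
\bibitem{KPS} G.~Kornowski, S.~Padmanabhan, and O.~Shamir, ``On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization,'' arXiv:2409.10323, 2024.
\bibitem{LH} S.~Li and J.~Hu, ``Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance,'' arXiv:2610.07777, 2026.
\bibitem{BGJ} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath, ``Algorithmic thresholds for tensor PCA,'' arXiv:1808.00921, 2018.
\bibitem{BWZ} G.~Ben~Arous, A.~S. Wein, and I.~Zadik, ``Free energy wells and overlap gap property in sparse PCA,'' arXiv:2006.10689, 2020.
\bibitem{BMNW} A.~S. Bandeira, A.~Maillard, R.~Nickl, and S.~Wang, ``On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions,'' arXiv:2209.02001, 2022.
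\bibitem{GGY} R.~Gheissari, C.~Grant, and T.~Yu, ``Mixing times of Langevin dynamics for spiked matrix models,'' arXiv:2604.20008, 2026.
\bibitem{Ver} A.~Yu. Veretennikov, ``On strong solutions and explicit formulas for solutions of stochastic integral equations,'' \emph{Math. USSR Sb.}, vol.~39, pp.~387--403, 1981.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd~ed. Birkh\"auser, 2008.
\bibitem{OV} F.~Otto and C.~Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~173, pp.~361--400, 2000.
\bibitem{FOT} M.~Fukushima, Y.~Oshima, and M.~Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd~ed. De Gruyter, 2011.
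\end{thebibliography}
\end{document}
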